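\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bU}{\overline{\mathcal{U}}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Near-decompositions and spurious minima]{Near-Decompositions \& Spurious
Minima for Over-Parametrized Symmetric Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
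We ask whether spurious minima in symmetric tensor decomposition can be removed
by changing the tensor norm or by adding rank-one terms. Let the sum of the cubes
of $r$ orthonormal vectors be fitted by $k$ cubes, where $r+C\le k\le cr^2$ for
absolute constants $c,C$, and put $\delta=2^{-2^{c\min(k-r,r)}}$. We construct a
single weight matrix such that every tensor norm of distortion at most $1/\delta$
has a spurious local minimum within distance $\delta$ of it. The normalized loss
there is positive but smaller than $\delta$, and the Hessian is positive definite
if the norm comes from an inner product. When $r$ is the dimension, the quadratic
range of $k$ is optimal for nondegenerate minima up to a constant factor. With no
extra terms and in large dimension, the same building blocks give nondegenerate
minima of loss linear in the dimension for the Frobenius and cubic-Gaussian norms.
These violate a relation between loss and Hessian index proposed by Arjevani and
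Vinograd.
\end{abstract}

\maketitle

\section{Introduction}
A real symmetric tensor $T$ of order three on $\RR^d$ is commonly decomposed by
running a local optimization method on
\begin{equation}\label{eq:loss}
\cL(W)\coloneqq\|\tau(W)-T\|^2,\qquad
\tau(W)\coloneqq\sum_{i=1}^k w_i^{\otimes 3},
\end{equation}
where $w_1,\dots,w_k$ are the rows of a real matrix $W\in M(k,d)$. Two choices are
left to the user: the tensor norm and the number of terms $k$. Arjevani and
Vinograd \cite{AV} analyzed critical points of $\cL$ for an orthonormally
decomposable target and $k=d$. They worked with two norms in order to see which
features of the landscape are specific to a norm. Among the favorable features,
they list descent directions that multiply as the loss grows and that appear under
over-parametrization. This article bounds what the two choices can achieve. For
such a target in large dimension, the over-parametrized problem has spurious minima
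up to $k$ of order $d^2$, under every norm whose distortion is below a doubly
exponential threshold.

\section{Main results}\label{sec:main}
We fix terminology, state the results, and then discuss earlier work. The
constructions are described in Sections~\ref{sec:locks} and~\ref{sec:families},
and the remaining proofs are collected in the appendix.

We write $|\cdot|$ for the Euclidean norm of a vector, a tuple of vectors or a
matrix, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. For $r\le d$, let
$T_r\coloneqq\sum_{i\le r}e_i^{\otimes3}$. A local minimum is \emph{spurious} if
it is not global, and \emph{nondegenerate} if its Hessian is positive definite.
The \emph{distortion} of a norm on $\Sym^3(\RR^d)$ is
\[
\kappa\coloneqq\frac{\max_{|w|=1}\|w^{\otimes3}\|}{\min_{\|X\|_F=1}\|X\|},
\]
and the norm is \emph{normalized} if the denominator equals $1$. Any norm can be
normalized by scaling. The letters $c,C$ and the $O(\cdot)$ notation refer to
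positive absolute constants.

\subsection{Spurious minima common to many norms}
In the following theorem the weight matrix is chosen before the norm.

\begin{theorem}\label{thm:main}
There are $c,C>0$ for which the following holds. Let $r\le d$, $T=T_r$, and
\begin{equation}\label{eq:range}
r+C\le k\le cr^2,\qquad \delta\coloneqq2^{-2^{c\min(k-r,\,r)}}.
\end{equation}
There is $W^*\in M(k,d)$ such that, for every normalized norm of distortion at
most $1/\delta$, the function $\cL$ has a local minimizer $\widehat W$ with
\[
|\widehat W-W^*|\le\delta,\qquad 0<\cL(\widehat W)\le\delta^4 .
\]
Along every continuous path from $\widehat W$ to a global minimizer, the loss
exceeds $\delta^2$ somewhere. If the norm is induced by an inner product, then
$\widehat W$ is nondegenerate.
\end{theorem}

No symmetry of the norm is assumed, and the norm may be designed with knowledge of
the target. Since a linear change of variables can be absorbed into the norm,
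orthonormality is not needed either.

\begin{cor}\label{cor:target}
There are $c,C>0$ for which the following holds. Let
$T=\sum_{i\le r}v_i^{\otimes3}$, where $v_1,\dots,v_r\in\RR^d$ are linearly
independent and form a matrix of condition number $\chi$. Let the norm have
distortion $\kappa$, and put $\lambda=\log_2\log_2(4\kappa\chi)$. If
$r\ge C\lambda$ and $r+C\lambda\le k\le cr^2$, then $\cL$ has a spurious local
minimum. The minimum is nondegenerate if the norm is induced by an inner product.
\end{cor}

For example, consider any inner product whose Gram matrix in the monomial basis
has rational entries of bit length $d^{O(1)}$. For $T=T_d$ it has
$\lambda=O(\log d)$, by Fact~\ref{fact:int} below. So for large $d$ there are
nondegenerate spurious minima at every $k$ from $d+O(\log d)$ to $cd^2$.

Theorem~\ref{thm:main} rests on a statement about the map $\tau$ alone.

\begin{definition}
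Let $K\ge1$. Vectors $w_1,\dots,w_k$ form a \emph{$K$-rigid} family if
$|w_i|\le K$ for all $i$ and
\[
|(v_1,\dots,v_k)|\le K\Big\|\sum_i w_i^2v_i\Big\|_F
\]
for all $v_1,\dots,v_k$ in any Euclidean space containing the family. Here $w^2v$
is the symmetrization of $w\otimes w\otimes v$. A family is \emph{rigid} if it is
$K$-rigid for some $K$.
\end{definition}

\begin{theorem}\label{thm:near}
Let $c,C,r,d,k,\delta$ be as in Theorem~\ref{thm:main}. There are $W^*\in M(k,d)$
and a unit vector $z$ with
\[
\tau(W^*)=T_r+\varepsilon z^{\otimes3},\qquad 0<\varepsilon\le\delta^3,
\]
such that the rows of $W^*$ and $z$ together form a $K$-rigid family, where
$200K^3\le1/\delta$. Apart from $d-r$ zero columns, $W^*$ is block diagonal with
an identity block of size at least $r-(k-r)$.
\end{theorem}

We call $W^*$ a \emph{near-decomposition}. A neighborhood of $W^*$ parametrizes a
smooth sheet of tensors that passes extremely close to $T_r$ and misses it. The
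gap is tiny compared with the size of the sheet, so the nearest point of the sheet
remains interior after a large change of norm.

Two features of Theorem~\ref{thm:main} cannot be improved when $r=d$.

\begin{prop}\label{prop:sharp}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $k>d(d+1)/2$, then $\cL$ has no nondegenerate local minimum, for any
target and any inner product.
\item For $T=T_d$ and the Frobenius norm, every nondegenerate spurious minimum has
loss at least $2^{-2^{O(kd)}}$.
\end{enumerate}
\end{prop}

Thus the quadratic range of $k$ is optimal up to a constant factor, and the doubly
exponential form of the loss bound is correct. For the Frobenius norm, $k=2d$ and
large $d$, the least loss of a nondegenerate spurious minimum lies between
$2^{-2^{O(d^2)}}$ and $2^{-2^{cd}}$.

\subsection{The Frobenius and cubic-Gaussian norms}
The two norms of \cite{AV} are $\|\cdot\|_F$ and the cubic-Gaussian norm
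\begin{equation}\label{eq:gauss}
\|X\|_\cN^2\coloneqq\mathbb E_{x\sim\cN(0,I_d)}\langle X,x^{\otimes3}\rangle_F^2
=6\|X\|_F^2+9|\operatorname{tr}X|^2,
\end{equation}
where $\operatorname{tr}$ is linear and $\operatorname{tr}w^{\otimes3}=|w|^2w$.
Both have distortion at most $\sqrt{5/2}$ in every dimension. Let $\cL_F$ and
$\cL_\cN$ be the corresponding losses for $T=T_d$. A fixed number of extra terms
already yields infinite families of spurious minima with large isotropy groups.

\begin{cor}\label{cor:sym}
With $c,C$ as in Theorem~\ref{thm:main}, fix an integer $p\ge C$. For all
sufficiently large $d$ and $k=d+p$, each of $\cL_F$ and $\cL_\cN$ has a
nondegenerate spurious minimum of loss at most $2^{-2^{cp}}$. This minimum is fixed
by the group $\Delta S_{d-p}$ that permutes $d-p$ rows and $d-p$ columns
simultaneously.
\end{cor}

For $k=d$, it is proposed in \cite{AV} that families of critical points satisfy
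$\cL/d\approx\mathrm{Index}/d^2$, where the index counts descent directions of
second, or possibly higher, order. As a by-product of our construction, this fails
for both norms if arbitrary families are allowed. No isotropy is claimed for the
following minima.

\begin{theorem}\label{thm:square}
There are $c,C>0$ such that, for $k=d$ and integer $j$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item if $C\le j\le d-C\sqrt d$, then $\cL_F$ has a nondegenerate local minimum of
value $j$;
\item if $C\le j\le cd$, then $\cL_\cN$ has a nondegenerate local minimum of value
$6j+O(j/d)$.
\end{enumerate}
\end{theorem}

\subsection{Related work}
The closest work is \cite{AV}, together with the numerical study \cite{ABFKTW} that
preceded it. Both treat the two norms above separately, mainly at $k=d$. For ReLU
networks, Arjevani and Field \cite{AF} show that a few extra neurons turn certain
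symmetric minima into saddles.

\subsubsection{Spurious minima and the choice of loss}
Wang, Wu, Lee, Ma and Ge \cite{WWLMG} give a spurious minimum of the
over-parametrized Frobenius problem. Their target is built for the purpose, and the
minimum is not strict. Furman, W\"aldchen, Bei and Hodgkinson \cite{FWBH} give a
spurious minimum with a diagonal target for a tree tensor network under the
Frobenius norm. Arjevani, Bruna, Kileel, Polak and Trager \cite{ABKPT} study how
the landscape depends on the inner product. Following \cite{KTB}, they show that
\emph{some} convex loss has spurious minima whenever tensors of rank at most $k$
are not dense. Theorem~\ref{thm:main} instead fixes the target and the location of
the minimum, and lets the norm vary. We know of no earlier spurious minima of
\eqref{eq:loss} that survive large changes of the norm, or that have doubly
exponentially small loss for an orthonormal target. On the positive side, there are
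no spurious valleys for $k\ge\dim\Sym^3(\RR^d)$ when coefficients are also trained
\cite{VBB}. For orthogonal tensors of order four, objectives not of the form
\eqref{eq:loss} can be free of spurious minima \cite{GHJY}.

\subsubsection{Tools}
Rigidity is the independence of tangent spaces to the Veronese variety, as in
Terracini's lemma. The vectors in Lemma~\ref{lem:gq} and the vanishing of their
third moment are classical \cite{CGS,PT}; what we prove about them is their
rigidity. Encoding equations in configurations follows Mn\"ev \cite{Mnev} and, for
tensors, Shitov \cite{Shitov}. Repeated squaring is the standard source of doubly
exponential separation, see \cite[Example~13]{JPT}. Safran and Shamir \cite{SS}
certified spurious minima of ReLU networks by confining a minimizer to a small
ball, as we do in the final step.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} gives elementary properties of rigid families.
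Section~\ref{sec:locks} constructs vanishing sums of cubes that impose prescribed
linear relations on some of their terms. Section~\ref{sec:families} turns these
into decompositions and near-decompositions of $T_r$.

\section{Preliminaries}\label{sec:prelim}
We multiply vectors in the symmetric algebra. Thus $uvw$ is the symmetrization of
$u\otimes v\otimes w$, and $w^3=w^{\otimes3}$. We have $\|uvw\|_F\le|u||v||w|$ and
\begin{gather}
3\langle w^2v,w'^2v'\rangle_F=\langle w,w'\rangle^2\langle v,v'\rangle
+2\langle w,w'\rangle\langle v,w'\rangle\langle v',w\rangle,\label{eq:ip}\\
24\,uvw=(u+v+w)^3+(u-v-w)^3+(v-u-w)^3+(w-u-v)^3.\label{eq:polar}
\end{gather}
By \eqref{eq:ip}, a unit vector is $\sqrt3$-rigid, and \emph{a union of $K$-rigid
families lying in mutually orthogonal subspaces is $K$-rigid}.

A splitting $E=E_1\oplus E_0$ grades $\Sym^3E$ by the degree in $E_1$. We write
$X_j$ for the part of $X$ of degree $j$, and $X_{\ge2}=X_2+X_3$. If the splitting
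is orthogonal, so is the grading. Note that $(w^2v)_{\ge2}=0$ whenever $w\in E_0$.

\begin{lemma}\label{lem:lift}
Let $E=E_1\oplus E_0$ be an orthogonal splitting with $E_1\ne0$. Let $K\ge1$, and
let $b_i\in E_1$ and $a_i\in E_0$, $i\le N$, have length at most $K$. Let
$\cC\subseteq\RR^N$ be a subspace such that $|v|\le K\|\sum b_i^2v_i\|_F$ for all
$v\in\cC\otimes E_1$. Then for all $v\in\cC\otimes E$,
\[
|v|\le7K^4\sqrt N\,\Big\|\Big(\sum_i(a_i+b_i)^2v_i\Big)_{\ge2}\Big\|_F .
\]
\end{lemma}

Taking $a_i=0$ shows that a family is rigid as soon as $v\mapsto\sum w_i^2v_i$ is
injective over one nonzero space containing it.

\begin{lemma}\label{lem:simplex}
If $h\ge5$ and every linear relation among $b_1,\dots,b_h$ has equal coefficients,
then $b_1,\dots,b_h$ is a rigid family.
\end{lemma}

\begin{fact}\label{fact:int}
Let an integer matrix have at most $D$ rows and columns, and entries of absolute
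value at most $H\ge1$. Its nonzero singular values are at least $(DH)^{-D}$.
\end{fact}

Indeed, each is at most $DH$, and the product of their squares is a positive
integer.

\section{Locks}\label{sec:locks}
A vanishing sum of cubes still vanishes after a linear map is applied. We need sums
that have no other infinitesimal deformations, even after some of their terms are
projected away.

\begin{definition}\label{def:lock}
Let $(u_i)_{i\in I\sqcup P}$ be a finite family in a real vector space $\cU$
spanned by $(u_i)_{i\in I}$. Call the members indexed by $P$ \emph{terminals}. Let
$u\mapsto\bar u$ be the quotient map onto $\bU=\cU/\spn(u_t:t\in P)$, and assume
$\bU\neq0$. The family is a \emph{lock} if
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sum_{i\in I\sqcup P}u_i^3=0$, and
\item every solution of $\sum_{i\in I}\bar u_i^2v_i=0$ with $v_i\in\bU$ has the
form $v_i=Bu_i$ for a linear map $B:\cU\to\bU$.
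\end{enumerate}
Its \emph{relations} are the $\gamma\in\RR^P$ with $\sum_t\gamma_tu_t=0$. A
\emph{bundle} is a set of at least five terminals on which every relation is
constant.
\end{definition}

By (i), any linear maps $A,B:\cU\to E$ satisfy
\begin{equation}\label{eq:AB}
\sum_{i\in I}(Au_i)^2Bu_i=-\sum_{t\in P}(Au_t)^2Bu_t .
\end{equation}
The next lemma says that a lock keeps its shape wherever its terminals are placed.

\begin{lemma}\label{lem:shield}
Given a lock, let $A:\cU\to E_1\oplus E_0$ be a linear map whose $E_1$-component is
the quotient map, under some identification $E_1=\bU$. Let
$X=\sum_{i\in I}(Au_i)^2v_i$ with $v_i\in E_1\oplus E_0$. If $X_{\ge2}=0$, then
$v_i=Bu_i$ for a linear map $B$.

More precisely, let the splitting be orthogonal and $K\ge1$. Suppose that
$|Au_i|\le K$ for $i\in I$, and that the nonzero singular values of
$v\mapsto\sum_I\bar u_i^2v_i$ on $E_1^I$ are at least $1/K$. Then for every $v$
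there is a linear map $B$ with
\[
|(v_i-Bu_i)_{i\in I}|\le7K^4\sqrt{|I|}\,\|X_{\ge2}\|_F.
\]
\end{lemma}

Locks can be combined in two ways.

\begin{lemma}\label{lem:glue}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The union of two locks, in the direct sum of their spaces, is a lock.
\item Let $\{t_1,\dots,t_h\}$ and $\{t'_1,\dots,t'_h\}$ be disjoint bundles of a
lock. Pass to the quotient of $\cU$ by the vectors $u_{t_a}+u_{t'_a}$, and delete
both bundles. The result is a lock. Its relations are the restrictions of those old
relations that take the same value on the two bundles.
\end{enumerate}
\end{lemma}

We call operation (b) \emph{gluing}. The initial locks come from a generalized
quadrangle of order $(q,q^2)$, which exists for every prime power $q$ \cite{PT}.
It has $N=(q+1)(q^3+1)$ points, with $q+1$ points on each line and $q^2+1$ lines
through each point. Two points lie on at most one line, and a point off a line is
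collinear with exactly one point of that line. The collinearity graph is connected
and regular of degree $q(q^2+1)$, and its other eigenvalues are $q-1$ and
$-q^2-1$.

\begin{lemma}\label{lem:gq}
There are unit vectors $u_i$, indexed by the points and spanning a space of
dimension $q(q^2-q+1)$, whose inner products are $-1/q$ for distinct collinear
points and $1/q^2$ for noncollinear points. For $q\ge7$ they form a lock without
terminals. For $q=32$ they also form a lock whose terminals are the points of one
line, or of two intersecting lines. Its relations are spanned by the indicators of
these lines.
\end{lemma}

A line forces the coefficients of a relation to be equal, and two intersecting
lines add two coefficients at their common point. These two operations suffice to
express any linear system.

\begin{prop}\label{prop:realize}
Let $L_1,\dots,L_\ell$ be integer vectors, and let $n$ bound both $\ell$ and the
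sum of the absolute values of all their entries. There is a lock with $\ell$
terminals whose relations are exactly the linear relations among the $L_t$. It is
obtained by direct sums and gluing from $O(n)$ of the locks of Lemma~\ref{lem:gq}
with $q=32$.
\end{prop}

\section{Families of rigid decompositions}\label{sec:families}
By \eqref{eq:polar}, a cubic form is a sum of cubes of linearly related vectors.
A lock with these terminals therefore produces the form, with its variables as the
only degrees of freedom. The target can then be used to freeze some of the
variables.

Put $x_a\coloneqq e_{5a-4}+\dots+e_{5a}$ and $V\coloneqq\spn(x_1,\dots,x_m)$. The
$x_a$ are orthogonal, of length $\sqrt5$.

\begin{prop}\label{prop:transfer}
Let $G(\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_s)$ be a cubic form with integer
coefficients, where $m\ge1$ and $s\ge0$. Let $n\ge2$ bound $m$, $s$ and the sum of
the absolute values of the coefficients. For any $y_1,\dots,y_s\in V$ there are
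$k_0,d_0=O(n)$, with $d_0\ge5m$, and $W\in M(k_0,d_0)$ such that
\[
\tau(W)=T_{d_0}+G(x,y).
\]
Suppose further that $z_1,\dots,z_h\in V$, that $\Lambda\ge2$ bounds $h$, $|y_l|$
and $|z_j|$, and that
\begin{equation}\label{eq:reduced}
|(\dot y,\dot z)|\le\Lambda\Big\|\sum_l\partial_{\eta_l}G(x,y)\,\dot y_l
+3\sum_jz_j^2\dot z_j\Big\|_F
\end{equation}
for all $\dot y_l,\dot z_j$ in any Euclidean space containing $V$. Then the rows of
$W$ and the $z_j$ together form a $K$-rigid family with
$K\le2^{n^{O(1)}}\Lambda^{O(1)}$.
\end{prop}

We apply the proposition twice: once to make the error small, and once to make the
number of terms large.

\subsection{A doubly exponentially small error}\label{sec:chain}
Let $n\ge2$, index the $\xi_a$ and $x_a$ from $0$ to $n$, and take
\[
G=\xi_0^2(4\eta_1-\xi_1)
+\sum_{j=1}^{n-1}\big(\xi_j^2\eta_{j+1}-\xi_{j+1}\eta_j^2\big)+\xi_n^2\eta_n .
\]
Put $s_j=2^{-2^j}$, $y_j=s_jx_j$ and $z=x_n/\sqrt5$. Since $4s_1=1$ and
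$s_{j+1}=s_j^2$, we have $G(x,y)=s_nx_n^3$. With
$\zeta=\dot y_n+\frac35\dot z$, the tensor in \eqref{eq:reduced} is
\[
\Big(4x_0^2\dot y_1+\sum_{j=1}^{n-1}x_j^2\dot y_{j+1}+x_n^2\zeta\Big)
-2\sum_{j=1}^{n-1}s_jx_jx_{j+1}\dot y_j .
\]
By \eqref{eq:ip}, the bracket has norm at least $(5/\sqrt3)|(\dot y,\zeta)|$. As
$\sum s_j^2\le1/15$, the remaining term has norm at most
$(10/\sqrt{15})|\dot y|$. Since $5/\sqrt3-10/\sqrt{15}>0.3$, condition
\eqref{eq:reduced} holds with $\Lambda=O(1)$. Proposition~\ref{prop:transfer} gives
the following.

\begin{prop}\label{prop:chain}
For $n\ge2$ there are $k_0,d_0=O(n)$, a matrix $W\in M(k_0,d_0)$ and a unit vector
$z\in\RR^{d_0}$ such that
\[
\tau(W)=T_{d_0}+5^{3/2}\,2^{-2^n}z^3,
\]
and the rows of $W$ and $z$ form a $2^{n^{O(1)}}$-rigid family.
\end{prop}

\subsection{Quadratically many terms}\label{sec:net}
A \emph{block} of dimension $m$ and \emph{excess} $p$ is a family of $m+p$ vectors
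in $\RR^m$ whose cubes sum to $T_m$. Dimensions and excesses add under orthogonal
unions.

Let $Q$ be an odd prime. On the plane $\FF_Q^2$ consider the four forms
\[
\ell_1(h)=h_1,\quad\ell_2(h)=h_2,\quad\ell_3=\ell_1+\ell_2,\quad
\ell_4=\ell_1-\ell_2,
\]
and denote the line $\{\ell_j=a\}$ by $(j,a)$.

\begin{lemma}\label{lem:net}
Let $f_{j,a}$ be linearly independent vectors indexed by these $4Q$ lines, and put
$g_h=\sum_{j=1}^4f_{j,\ell_j(h)}$ for $h\in\FF_Q^2$. The $Q^2+4Q$ vectors $g_h$ and
$f_{j,a}$ form a rigid family.
\end{lemma}

A suitable combination of their cubes is sparse in the Fourier basis, so it can be
cancelled cheaply. Take $m=4Q$ and relabel the $x_a$ as $x_{j,\nu}$, with $j\le4$
and $\nu\in\FF_Q$. Put $\zeta_{j,0}=x_{j,0}$ and
$\zeta_{j,\pm\nu}=x_{j,\nu}\pm\mathrm i\,x_{j,-\nu}$ for $1\le\nu\le(Q-1)/2$. The
vectors
\[
f_{j,a}=\sum_{\nu\in\FF_Q}e^{2\pi\mathrm i\nu a/Q}\zeta_{j,\nu}
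\]
are real and form a basis of $V$. This change of basis and its inverse have norm
$Q^{O(1)}$.

Expand $\sum_hg_h^3$ over triples $(j,j',j'')$. The four constant triples
contribute $Q\sum f_{j,a}^3$. Each of the other $60$ triples contributes
$Q^2\sum\zeta_{j,\nu}\zeta_{j',\nu'}\zeta_{j'',\nu''}$, summed over the $Q$
solutions of $\nu\ell_j+\nu'\ell_{j'}+\nu''\ell_{j''}=0$. Hence the real form
\[
S(x)\coloneqq\sum_h(Q^{-2/3}g_h)^3+\sum_{j,a}(-Q^{-1/3}f_{j,a})^3
\]
has integer coefficients in the $x_{j,\nu}$, with absolute values summing to at
most $480Q$.

Apply Proposition~\ref{prop:transfer} with $G=-S$, $s=0$ and $n=O(Q)$, taking for
the $z$'s the $Q^2+4Q$ vectors cubed in $S$. In the basis $f_{j,a}$, the vectors of
Lemma~\ref{lem:net} have entries $0$ and $1$. So that lemma, Fact~\ref{fact:int}
and Lemma~\ref{lem:lift} give \eqref{eq:reduced} with $\Lambda\le2^{Q^{O(1)}}$. The
rows of $W$ and the $z$'s then form a $2^{Q^{O(1)}}$-rigid block of dimension
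$O(Q)$ and excess $Q^2+O(Q)$. Combining blocks yields every large excess.

\begin{prop}\label{prop:pad}
For every sufficiently large integer $p$ there are
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item an $O(1)$-rigid block of excess $p$ and dimension at most $p$;
\item a $2^{p^{O(1)}}$-rigid block of excess $p$ and dimension $O(\sqrt p)$.
\end{enumerate}
\end{prop}

\subsection{Proof of Theorem~\ref{thm:near}}
Put $p=k-r$ and $\mu=\min(p,r)$. We choose $c\le1$ first and $C$ afterwards. By
\eqref{eq:range}, $\mu\ge\min(C,\sqrt{C/c})$, so $\mu$ may be assumed large in
terms of $c$.

Apply Proposition~\ref{prop:chain} with $n=\lfloor\mu/C_1\rfloor$, where the
absolute constant $C_1$ is so large that $k_0,d_0\le\mu/2$. The missing excess
$p-(k_0-d_0)$ lies between $p/2$ and $3p/2$. Supply it, on new coordinates, by a
block from Proposition~\ref{prop:pad}(b). Its dimension $m$ is $O(\sqrt p)$, and
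$p\le cr^2$. So $d_0+m\le\min(p,r)$ for small $c$ and large $C$. Finally, add the
remaining $r-d_0-m$ unit vectors.

This gives $k$ rows, and $\varepsilon=5^{3/2}2^{-2^n}$. The three parts lie in
orthogonal subspaces and $p\le\mu^2$, so $K\le2^{\mu^{O(1)}}$. If $c\le1/(2C_1)$
and $\mu$ is large, then $\varepsilon\le\delta^3$ and $200K^3\le1/\delta$.\qed

\section{Concluding remarks}
The obstruction found here lies in the parametrization $\tau$, which is why it
survives changes of the norm. It also shows that a residual far below machine
precision does not certify that an exact decomposition is nearby. The results have
clear limits. The constants are very large, since the basic lock has more than
$10^6$ members, and we do not estimate how often a random initialization reaches
these minima. We do not know whether some norm of still larger distortion removes
all spurious minima, or whether Theorem~\ref{thm:square} extends to all
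well-conditioned norms. The gap between $d$ and $d^2$ in the top exponent after
Proposition~\ref{prop:sharp} also remains open.

\appendix

\section{Generalities}\label{app:gen}
For $U\in M(k,d)$ with rows $u_i$, we have $D\tau_W(U)=3\sum w_i^2u_i$. Suppose the
norm comes from an inner product, and put $R=\tau(W)-T$. Then $W$ is critical if
and only if $R$ is orthogonal to the image of $D\tau_W$, and
\begin{equation}\label{eq:hess}
\tfrac12D^2\cL_W(U,U)=\|D\tau_W(U)\|^2+6\Big\langle R,\sum_iw_iu_i^2\Big\rangle .
\end{equation}

Now let the rows of $W^*$ be $K$-rigid, and let $\cB$ be the closed ball of radius
$1/(4K^2)$ about $W^*$. Every $W\in\cB$ has rows of length at most $2K$, and
\[
\|D\tau_W(U)-D\tau_{W^*}(U)\|_F\le3\sum_i|w_i-w_i^*|\,|w_i+w_i^*|\,|u_i|
\le\frac9{4K}|U| .
\]
Integrating along a segment gives, for $W,W'\in\cB$,
\begin{equation}\label{eq:lin}
\|\tau(W')-\tau(W)-D\tau_{W^*}(W'-W)\|_F\le\frac9{4K}|W'-W| .
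\end{equation}
Since $\|D\tau_{W^*}(U)\|_F\ge3|U|/K$, it follows that
\begin{equation}\label{eq:lower}
\|D\tau_W(U)\|_F\ge\frac3{4K}|U|,\qquad
\|\tau(W')-\tau(W)\|_F\ge\frac3{4K}|W'-W| .
\end{equation}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:main}}

\subsubsection{Proof of Theorem~\ref{thm:main}}
Take $W^*,z,\varepsilon,K$ from Theorem~\ref{thm:near}, and $\cB$ as in
Appendix~\ref{app:gen}. Let $W=W^*+U\in\cB$. Rigidity of the rows together with $z$
gives
\[
\|\varepsilon z^3+D\tau_{W^*}(U)\|_F\ge K^{-1}(\varepsilon^2+9|U|^2)^{1/2}.
\]
A normalized norm dominates $\|\cdot\|_F$, so by \eqref{eq:lin},
\begin{equation}\label{eq:trap}
\|\tau(W)-T\|\ge\frac1{4K}\big(\varepsilon^2+9|U|^2\big)^{1/2}.
\end{equation}
Hence $\cL>0$ on $\cB$, and $\cL\ge(3/(16K^3))^2>\delta^2$ on the boundary of
$\cB$. Global minimizers have loss $0$, so they lie outside $\cB$.

Let $\widehat W$ minimize $\cL$ on $\cB$. Its residual satisfies
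$\|R\|\le\|\varepsilon z^3\|\le\kappa\varepsilon\le\delta^2$. Thus $\widehat W$ is
interior, and is a local minimizer. By \eqref{eq:trap},
$|\widehat W-W^*|\le\frac43K\delta^2\le\delta$.

Suppose the norm comes from an inner product. Applying \eqref{eq:polar} to unit
vectors gives $\|uvw\|\le5\kappa|u||v||w|$. So the last term of \eqref{eq:hess} at
$\widehat W$ has absolute value at most
\[
6\delta^2\cdot5\kappa\cdot2K|U|^2\le60K\delta|U|^2\le\frac{3}{10K^2}|U|^2 .
\]
The first term is at least $9|U|^2/(16K^2)$, by \eqref{eq:lower}. Hence the Hessian
is positive definite.\qed

\subsubsection{Proof of Corollary~\ref{cor:target}}
Choose an invertible $d\times d$ matrix $M$ of condition number $\chi$ with
$Me_i=v_i$ for $i\le r$. The substitution $w_i\mapsto Mw_i$ turns the problem into
the one with target $T_r$ and norm $X\mapsto\|M^{\otimes3}X\|$. This norm has
distortion at most $\kappa\chi^3\le2^{2^{\lambda+2}}$. Since $\lambda\ge1$ and
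$\min(k-r,r)\ge C\lambda$, this is at most $1/\delta$ for large $C$. Normalize and
apply Theorem~\ref{thm:main}.\qed

\subsubsection{Proof of Proposition~\ref{prop:sharp}}
(a) The Hessian vanishes at $W=0$. Let $W$ be a critical point with a row
$w_j\ne0$. As $k>\dim\Sym^2\RR^d$, there is $\gamma\neq0$ with
$\sum\gamma_iw_i^2=0$. Put $u_i=\gamma_iw_j$. Then $D\tau_W(U)=0$, and
$\sum w_iu_i^2=w_j^2\sum\gamma_i^2w_i$ lies in the image of $D\tau_W$. So
\eqref{eq:hess} vanishes at $U\neq0$.

(b) We use \cite[Theorem~1]{JPT}. Let $g,f_1,\dots,f_m$ be integer polynomials in
$n\ge2$ variables, with degrees at most an even number $D$ and coefficients bounded
by $H$. The minimum of $g$ on a compact connected component of
$\{f_1=\dots=f_m=0\}\subseteq\RR^n$ is either zero or has absolute value at least
\[
\big(2^{4-n/2}\max(H,2n+2m)\,D^n\big)^{-n2^nD^n}.
\]
A nondegenerate minimum is an isolated zero of $\nabla\cL_F$. Apply the bound with
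$g=\cL_F$, $m=n=kd$, $D=6$ and $H=O(d)$. For $kd=1$ there are no spurious
minima.\qed

\subsubsection{Proof of Corollary~\ref{cor:sym}}
Apply Theorem~\ref{thm:main} with $r=d\ge p$. Since $\delta\le1/200$, both norms
qualify. Undoing the normalization leaves a loss of at most $15\delta^4\le\delta$.
The group $\Delta S_{d-p}$, acting within the identity block of $W^*$, preserves
$\cB$ and the loss. So it suffices to show that the minimizer on $\cB$ is unique.

Let $W$ and $W'=W+U$ be minimizers with residuals $R,R'$, and put
$X=\tau(W')-\tau(W)=R'-R$. As $W$ is critical,
\[
|\langle R,X\rangle|=\Big|\Big\langle R,\sum_i(2w_i+w_i')u_i^2\Big\rangle\Big|
\le\delta^2\cdot5\kappa\cdot6K|U|^2\le30K\delta|U|^2 .
\]
The same bound holds for $R'$. Hence
$\|X\|^2\le60K\delta|U|^2\le3|U|^2/(10K^2)$, and \eqref{eq:lower} forces $U=0$.\qed

\subsubsection{Proof of Theorem~\ref{thm:square}}
Take a block of excess $j$ and dimension $m\le d-j$, and add the unit vectors
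$e_{m+1},\dots,e_{d-j}$. This gives $W^*\in M(d,d)$ with rigid rows,
$\tau(W^*)=T_{d-j}$, and its last $j$ columns zero. With
$\cE(W)=\|\tau(W)-T_{d-j}\|_F^2$,
\begin{equation}\label{eq:split}
\cL_F(W)=j+\cE(W)-2\sum_i\sum_{a>d-j}w_{ia}^3 .
\end{equation}

(a) Use the block of Proposition~\ref{prop:pad}(b), which fits because
$d-j\ge C\sqrt d$. The last term of \eqref{eq:split} vanishes to third order at
$W^*$. So $W^*$ is critical, has value $j$, and has Hessian
$2\|D\tau_{W^*}(U)\|_F^2$, which is positive definite.

(b) Use the block of Proposition~\ref{prop:pad}(a), so that $K=O(1)$. For small
$c$, the number $b=d-j-m$ of added unit vectors is at least $d/2$. For
$W=W^*+U\in\cB$, \eqref{eq:lower} gives $\cE\ge9|U|^2/(16K^2)$. The last term of
\eqref{eq:split} has absolute value at most $2|U|^3\le\frac89\cE$. By
\eqref{eq:gauss}, with $g(W)=\sum_i|w_i|^2w_i-\sum_ae_a$,
\[
\cL_\cN=6\cL_F+9|g|^2\ge6j+\tfrac23\cE+9|g|^2\qquad\text{on }\cB .
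\]

As a test point, add $b^{-1}\sum_{a>d-j}e_a$ to each of the $b$ unit rows. Then
$|U|^2=j/b$, so the point lies in $\cB$ for small $c$. By \eqref{eq:ip},
$\|D\tau_{W^*}(U)\|_F^2=3|U|^2$, and so $\cE=O(j/d)$ by \eqref{eq:lin}. Also
$g=jb^{-2}\sum_{a>m}e_a$, whence $|g|^2=O(j/d)$. Thus the minimum of $\cL_\cN$ on
$\cB$ is $6j+O(j/d)$.

At a minimizer $W=W^*+U$, each of $\cE$, $|U|^2$ and $|g|^2$ is therefore
$O(j/d)$. For small $c$ the minimizer is interior. Differentiating
\eqref{eq:split} and $|g|^2$ twice gives, for every direction $Y$,
\[
\tfrac12D^2\cL_\cN(Y,Y)\ge6\|D\tau_W(Y)\|_F^2-O\big(\sqrt\cE+|U|+|g|\big)|Y|^2 .
\]
By \eqref{eq:lower}, this is positive definite for small $c$.\qed

\subsection{Proofs for Section~\ref{sec:prelim}}

\subsubsection{Proof of Lemma~\ref{lem:lift}}
Write $v=v'+v''$ with $v'\in\cC\otimes E_1$ and $v''\in\cC\otimes E_0$. For
$X=\sum(a_i+b_i)^2v_i$,
\[
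X_3=\sum b_i^2v_i',\qquad X_2=\sum b_i^2v_i''+2\sum a_ib_iv_i' .
\]
Thus $|v'|\le K\|X_3\|_F$. For $\gamma\in\cC$, the hypothesis applied to
$\gamma\otimes e$, with $e\in E_1$ a unit vector, gives
$|\gamma|\le K\|\sum\gamma_ib_i^2\|_F$. Let $\gamma^l\in\cC$ be the coordinates of
$v''$ in an orthonormal basis of $E_0$. By \eqref{eq:ip},
\[
3\Big\|\sum_i b_i^2v_i''\Big\|_F^2=\sum_l\Big\|\sum_i\gamma_i^lb_i^2\Big\|_F^2
\ge K^{-2}|v''|^2 .
\]
So $|v''|\le\sqrt3K(\|X_2\|_F+2K^2\sqrt N|v'|)$. Add the two bounds and use
$1+3\sqrt3<7$.\qed

\subsubsection{Proof of Lemma~\ref{lem:simplex}}
Suppose $\sum_l b_l^2v_l=0$, and fix $i$. For $j\ne i$, say that a linear functional
has \emph{type} $j$ if it equals $1$ at $b_i$, $-1$ at $b_j$, and $0$ at the other
$b_l$. By hypothesis, all types occur. Evaluating the tensor on functionals
$f,f',f''$ of three distinct types gives $(f+f'+f'')(v_i)=0$. There are at least
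four types, so $f(v_i)=0$ for every functional of every type.

These functionals span the annihilator of $s=\sum b_l$. Hence $v_i=\lambda_is$ for
some scalar $\lambda_i$. If $s=0$ we are done. Otherwise the $b_l$ are independent,
and $s\sum\lambda_lb_l^2=0$ gives $\lambda=0$.\qed

\subsection{Proofs for Section~\ref{sec:locks}}

\subsubsection{Proof of Lemma~\ref{lem:shield}}
The first claim follows from the second, for any inner product that makes the
splitting orthogonal and for $K$ large. Let $E=E_1\oplus E_0$, and let
$\cC\subseteq\RR^I$ be the space of linear relations among $(u_i)_{i\in I}$. Every
$v\in E^I$ is an orthogonal sum $(Bu_i)_i+v^0$, with $B$ linear and
$v^0\in\cC\otimes E$. Terminals have $Au_t\in E_0$, so by \eqref{eq:AB} the first
summand contributes nothing to $X_{\ge2}$.

By \eqref{eq:AB} and Definition~\ref{def:lock}(ii), $\cC\otimes E_1$ is the
orthogonal complement of the kernel of $v\mapsto\sum\bar u_i^2v_i$ on $E_1^I$. So
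Lemma~\ref{lem:lift} applies to $v^0$.\qed

\subsubsection{Proof of Lemma~\ref{lem:glue}}
In both parts, the only condition of Definition~\ref{def:lock} that needs an
argument is (ii). In (b), the deleted cubes cancel in pairs.

(a) The equation in (ii) reads $X+X'=0$, with one summand from each lock. Grade by
$E_1=\bU_1$ and $E_0=\bU_2$. Then $X'_{\ge2}=0$, so $X_{\ge2}=0$, and
Lemma~\ref{lem:shield} gives the required linear map on $\cU_1$. The same argument
applies to $\cU_2$.

(b) A combination of the remaining terminals vanishes in the quotient exactly when
it extends to an old relation with $\gamma_{t_a}=\gamma_{t_a'}$ for all $a$. This
proves the claim about relations.

Let $A:\cU\to E$ be the quotient by the vectors $u_{t_a}+u_{t_a'}$ and by the
remaining terminals. Thus $E$ plays the role of $\bU$ for the new family. Let $E_0$
be the kernel of the surjection $E\to\bU$, and let $E_1$ be a complement. If
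$\sum_I(Au_i)^2v_i=0$, then $v_i=Bu_i$ for some $B:\cU\to E$, by
Lemma~\ref{lem:shield}. Now \eqref{eq:AB} gives
\[
\sum_{a=1}^h(Au_{t_a})^2\,B(u_{t_a}+u_{t_a'})=0 .
\]
If $\sum\lambda_aAu_{t_a}=0$, then $\lambda_a=\gamma_{t_a}-\gamma_{t_a'}$ for an old
relation $\gamma$. Both sets are bundles, so $\lambda$ is constant. By
Lemma~\ref{lem:simplex}, $B(u_{t_a}+u_{t'_a})=0$ for all $a$. Hence $B$ descends to
the new space.\qed

\subsubsection{Proof of Lemma~\ref{lem:gq}}
\emph{The vectors.} Let $M$ be the adjacency matrix of the collinearity graph, and
$\mathbf J$ the all-ones matrix. The prescribed Gram matrix and its entrywise
square are
\begin{align*}
\Gamma&=(1-q^{-2})\,\mathrm{Id}-(q^{-1}+q^{-2})M+q^{-2}\mathbf J,\\
\Gamma^{\circ2}&=(1-q^{-4})\,\mathrm{Id}+(q^{-2}-q^{-4})M+q^{-4}\mathbf J .
\end{align*}
Each point has $q(q^2+1)$ neighbors and $q^4$ non-neighbors. Hence $\Gamma$
vanishes on the constants and on the $(q-1)$-eigenspace of $M$. On the remaining
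eigenspace it equals $\theta\coloneqq(q+1)^2/q$. So the vectors exist, span a space
$\cU$ of dimension $N/\theta=q(q^2-q+1)$, and satisfy
$\sum u_iu_i^\top=\theta\,\mathrm{Id}$. Moreover
\[
\sum_j\Gamma_{ij}^3=1-\frac{q^2+1}{q^2}+\frac1{q^2}=0,
\]
so $\sum u_i^3=0$. On $\ker\Gamma$, the eigenvalues of $\Gamma^{\circ2}$ are at
least $1-q^{-4}+(q^{-2}-q^{-4})(q-1)\ge1$.

\emph{An estimate.} Let $v_i\in\cU$ satisfy $\sum u_i\otimes v_i=0$, so that every
coordinate of $v$ lies in $\ker\Gamma$. Put $Y_{ij}=\langle v_i,u_j\rangle$. Since
$\sum u_j^3=0$, we have $\sum_j\Gamma_{ij}Y_{ij}^2=0$ for each $i$. Also
$\Gamma_{ij}\le q^{-2}$ for $i\ne j$. Therefore
\[
2\sum_{i,j}\Gamma_{ij}Y_{ij}Y_{ji}=-\sum_{i,j}\Gamma_{ij}(Y_{ij}-Y_{ji})^2
\ge-\frac4{q^2}\sum_{i,j}Y_{ij}^2=-\frac{4\theta}{q^2}|v|^2 .
\]
With \eqref{eq:ip}, this gives
\begin{equation}\label{eq:gq}
3\Big\|\sum_iu_i^2v_i\Big\|_F^2\ge\Big(1-\frac{4\theta}{q^2}\Big)|v|^2 .
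\end{equation}

\emph{The terminals.} The vectors on a line $L$ form a regular simplex, whose only
relation is that they sum to zero. If $i\notin L$ is collinear with $t\in L$, then
$u_i+u_t/q$ is orthogonal to all of them. So the projection of $u_i$ onto their span
is $-u_t/q$. It follows that the spans of two lines meeting at $o$ are orthogonal
once the direction $u_o$ is removed. This proves the claim about relations.

Let $\Pi$ be the span of the terminals, a proper subspace of $\cU$. Write
$u_i=a_i+b_i$ with $a_i\in\Pi$ and $b_i\in\Pi^\perp\cong\bU$, and put
$\alpha=\max_{i\in I}|a_i|$. By the previous paragraph $\alpha^2\le2/q^2$, and
$\alpha=0$ if there are no terminals. The quadrangle has no triangles, so each
terminal lies on a line with no other terminal. Hence the non-terminals span $\cU$.

\emph{Condition} (ii). Suppose $\sum_Ib_i^2v_i=0$ with $v_i\in\Pi^\perp$. By
\eqref{eq:AB}, we may subtract from $v$ its least-squares approximation of the form
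$(Bu_i)_{i\in I}$. Then $\sum_Iu_i\otimes v_i=0$, and we must show $v=0$. Extend
$v$ by zero on the terminals. We have
\[
\sum u_i^2v_i=\sum(u_i+b_i)a_iv_i .
\]
Here $u_i+b_i$ is the image of $u_i$ under a fixed linear map of norm at most $2$,
and $\|\sum u_i\otimes a_i\otimes v_i\|_F^2\le\theta\alpha^2|v|^2$. So
\eqref{eq:gq} gives
\[
(1-4\theta/q^2)|v|^2\le12\,\theta\alpha^2|v|^2 .
\]
This forces $v=0$, since $4\theta<q^2$ for $q\ge7$, and $28\theta<q^2$ for
$q=32$.\qed

\subsubsection{Proof of Proposition~\ref{prop:realize}}
Call a lock a \emph{repeater} if its relations are exactly the constants. A line
gives a repeater with $33$ terminals. Gluing a new line to a repeater along $16$
terminals increases their number by one. Gluing it along $33$ terminals decreases
their number by $33$. So for every $h\ge1$ there is a repeater with $h$ terminals,
built from $O(h)$ basic locks.

A relation of the two-line lock takes a value $\alpha$ on $32$ terminals, a value
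$\beta$ on another $32$, and $\alpha+\beta$ on the common point. Take five copies
of this lock and two repeaters with $165$ terminals. Glue the five $\alpha$-bundles
to one repeater and the five $\beta$-bundles to the other. The result is an
\emph{adder}. It has three bundles of five terminals, on which its relations take
the values $\alpha$, $\beta$ and $\alpha+\beta$, with $\alpha,\beta$ arbitrary.

Rewrite the system $\sum_t\gamma_tL_t=0$ as $O(n)$ equations of the form
$\alpha+\beta=\sigma$. To do so, introduce unknowns for partial sums, each obtained
from the previous one by adding or subtracting one $\gamma_t$. Each sum starts and
ends at an unknown $o$ satisfying $o+o=o$.

Take one adder for each equation. For an unknown with $h$ occurrences, take a
repeater with $5h$ terminals, or with $5h+1$ if the unknown is some $\gamma_t$. For
each occurrence, glue five terminals of the repeater to the corresponding bundle of
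the adder. Gluing only restricts relations, so bundles remain bundles. One terminal
is left for each $\gamma_t$. By Lemma~\ref{lem:glue}, the relations are exactly the
solutions of the system.\qed

\subsection{Proofs for Section~\ref{sec:families}}

\subsubsection{Proof of Proposition~\ref{prop:transfer}}
In this proof $a\lesssim b$ means $a\le2^{n^{O(1)}}\Lambda^{O(1)}b$.

\emph{Construction.} Let $\Pi$ be a space with basis
$\alpha_1,\dots,\alpha_{5m},\eta_1,\dots,\eta_s$. Put
$\xi_a=\alpha_{5a-4}+\dots+\alpha_{5a}$ and
\[
F=\sum_b\alpha_b^3+G(\xi,\eta)\in\Sym^3\Pi .
\]
By \eqref{eq:polar}, $24F=\sum L_t^3$ for $O(n)$ integer vectors $L_t$ of
$\ell_1$-norm at most $3$. After adding pairs of opposite basis vectors, we may
assume that the $L_t$ span $\Pi$. Take the lock of Proposition~\ref{prop:realize},
and identify the span of its terminals with $\Pi$ by $u_t=-24^{-1/3}L_t$. Then
$\sum_Iu_i^3=F$.

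Choose $J\subseteq I$ such that $(\bar u_i)_{i\in J}$ is a basis of $\bU$. Let
$\RR^{d_0}=\RR^{5m}\oplus\RR^J$, and define $A:\cU\to\RR^{d_0}$ on a basis by
\[
A\alpha_b=e_b,\qquad A\eta_l=y_l,\qquad Au_i=-e_i\quad(i\in J).
\]
Let $W$ have rows $Au_i$, $i\in I\setminus J$. Applying $A$ to $\sum_Iu_i^3=F$
gives $\tau(W)=T_{d_0}+G(x,y)$.

\emph{Sizes.} The space $\cU$ is a quotient of $\RR^{O(n)}$, with one coordinate
for each member of each basic lock. The kernel is spanned by integer vectors with
bounded entries: copies of a fixed basis of $\ker\Gamma$, and the gluing relations.
Complete $(u_i)_{i\in J}$ by terminals to a basis of $\cU$. By Cramer's rule, the
coordinates of all $u_i$ in this basis are fractions whose numerators and common
denominator are at most $2^{n^{O(1)}}$.

Consequently the coordinates of the $u_i$ in the basis used to define $A$ are
$\lesssim1$, and $|Au_i|\lesssim1$. By Fact~\ref{fact:int}, the nonzero singular
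values in Lemma~\ref{lem:shield}, for $E_1=\RR^J$, are at least $2^{-n^{O(1)}}$.

\emph{Rigidity.} Let $v_i$ and $\dot z_j$ lie in a Euclidean space
$E\supseteq\RR^{d_0}$, with $v_i=0$ for $i\in J$. Put
\[
X=\sum_{i\in I}(Au_i)^2v_i+\sum_jz_j^2\dot z_j .
\]
We must show $|(v,\dot z)|\lesssim\|X\|_F$.

First grade by $E_1=\RR^J$. The $z_j$ are orthogonal to $E_1$, so they contribute
nothing to $X_{\ge2}$. Lemma~\ref{lem:shield} gives a linear $B:\cU\to E$ with
$|v_i-Bu_i|\lesssim\|X\|_F$ for all $i\in I$. In particular
$|Bu_i|\lesssim\|X\|_F$ for $i\in J$.

Apply $A+tB$ to $\sum_Iu_i^3=F$ and differentiate at $t=0$. This shows that
$3\sum_I(Au_i)^2Bu_i+3\sum z_j^2\dot z_j$ equals
\[
X'\coloneqq3\sum_be_b^2B\alpha_b+\sum_a\partial_{\xi_a}G(x,y)B\xi_a
+\sum_l\partial_{\eta_l}G(x,y)B\eta_l+3\sum_jz_j^2\dot z_j .
\]
Hence $\|X'\|_F\lesssim\|X\|_F$.

Next grade by the orthogonal complement $E_1$ of $V$ in $\RR^{5m}$. Since $x,y,z$
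lie in $V$, only the first sum contributes to $X'_{\ge2}$. The projections of the
$e_b$ onto $E_1$ form $m$ congruent, mutually orthogonal regular simplices with
five vertices each. By Lemma~\ref{lem:simplex} they are $O(1)$-rigid. So
Lemma~\ref{lem:lift} gives $|B\alpha_b|\lesssim\|X\|_F$.

The first two sums in $X'$ thus have norm $\lesssim\|X\|_F$. By \eqref{eq:reduced},
$|B\eta_l|,|\dot z_j|\lesssim\|X\|_F$. We have now bounded $B$ on the whole basis,
so $|Bu_i|\lesssim\|X\|_F$ for all $i$. Therefore $|v|\lesssim\|X\|_F$.\qed

\subsubsection{Proof of Lemma~\ref{lem:net}}
Suppose $\sum_hg_h^2v_h+\sum_Lf_L^2v_L=0$, where $L$ ranges over the lines and all
vectors lie in the span of the $f_L$. Let $v_h(L)$ be the coefficient of $f_L$ in
$v_h$. For three distinct lines, the coefficient of $f_Lf_{L'}f_{L''}$ gives
\begin{equation}\label{eq:net}
v_{L'\cap L''}(L)+v_{L\cap L''}(L')+v_{L\cap L'}(L'')=0,
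\end{equation}
where terms belonging to parallel pairs are omitted. Applied to the triples among
the four lines through $h$, this shows that $v_h(L)=0$ whenever $h\in L$.

For distinct parallel lines $L,L'$ and a transversal $L''$, \eqref{eq:net} reads
\begin{equation}\label{eq:par}
v_{L'\cap L''}(L)=-v_{L\cap L''}(L').
\end{equation}
Go from $h\in L'$ to $L$ in one transversal direction, and return to $h'\in L'$ in
another. Then $v_h(L)=v_{h'}(L)$. The map $h\mapsto h'$ is a nonzero translation of
$L'$, and $Q$ is prime. So $v_h(L)$ is constant for $h\in L'$. Thus, for $L=(j,a)$,
we may write $v_h(L)=\phi_j(a,a-\ell_j(h))$.

For distinct $j,j',j''$, choose nonzero $\lambda,\lambda',\lambda''\in\FF_Q$ with
$\lambda\ell_j+\lambda'\ell_{j'}+\lambda''\ell_{j''}=0$. With
$t=\lambda a+\lambda'a'+\lambda''a''$, equation \eqref{eq:net} becomes
\[
\phi_j(a,t/\lambda)+\phi_{j'}(a',t/\lambda')+\phi_{j''}(a'',t/\lambda'')=0 .
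\]
Fix $a$ and $t$, and average over $a'$. Then $a''$ also runs through $\FF_Q$, so
$\phi_j(a,\cdot)=\psi_j$ does not depend on $a$. By \eqref{eq:par}, each $\psi_j$
is odd. The four triples of forms now give
\begin{align*}
\psi_3&=\psi_1+\psi_2, & \psi_1(t/2)&=\psi_3(t)+\psi_4(t),\\
\psi_4&=\psi_1-\psi_2, & \psi_2(t/2)&=\psi_3(t)-\psi_4(t).
\end{align*}
Hence $\psi_j(t/2)=2\psi_j(t)$ for $j=1,2$. Comparing maximal absolute values shows
$\psi_1=\psi_2=0$. So all $v_h$ vanish, and then $\sum f_L^2v_L=0$ forces all $v_L$
to vanish.\qed

\subsubsection{Proof of Proposition~\ref{prop:pad}}
(a) Take a lock without terminals, with $N$ members in dimension $m$. Map $m$
independent members linearly to $-e_1,\dots,-e_m$. The images of the other members
form a block of excess $N-2m$. It is rigid: a solution of $\sum u_i^2v_i=0$ has the
form $v_i=Bu_i$, and if it vanishes on a basis then $B=0$.

For $q=8$ and $q=9$, Lemma~\ref{lem:gq} gives blocks of dimensions $456$ and $657$
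and excesses $3705$ and $5986$. The excesses are coprime. So every integer
$p\ge p_0\coloneqq3705\cdot5986$ is the excess of an orthogonal union of such
blocks.

(b) Choose $p_1\ge2p_0$ large. For $p\ge p_1$, Bertrand's postulate gives an odd
prime $Q$ between $\sqrt p/4$ and $\sqrt p/2$. The block of Section~\ref{sec:net}
has dimension $O(\sqrt p)$. Its excess lies between $Q^2/2$ and $2Q^2$, hence
between $p/32$ and $p/2$. Subtract this excess from $p$ and repeat until the
remainder lies in $[p_1/2,p_1)$; then apply (a). The remainders decrease
geometrically, so the total dimension is $O(\sqrt p)$. Every block used is
$2^{p^{O(1)}}$-rigid, and so is their orthogonal union.\qed

\end{document}
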